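# A Short Proof of the Oracle Inequality for Multi-fold Cross Validation

Claude

*Autonomous unpublished manuscript*

**Summary:** We give a short proof of the main oracle inequality of van der Vaart, Dudoit and van der Laan (2006), which bounds the risk of an estimator chosen by multi-fold cross validation. The proof bounds a single exponential moment, at a scale read off from the remainder term of the inequality. It needs no tail bound, truncation, case distinction or optimization. No assumption is added, and the constant 16 of the original drops to 4.

*AMS subject classification:* 62G05, 62G20, 60E15

*Key words and phrases:* Cross validation, oracle inequality, Bernstein pair

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent with common law $P$ on a measurable space $\mathcal X$, and that a parameter $\theta\in\Theta$ is judged by its risk

$$R(\theta)=\int L(x,\theta)\,dP(x).$$

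The loss $L\colon\mathcal X\times\Theta\to\mathbb R$ may take negative values, so that excess losses are included.

A *split* is a random vector $S\in\{0,1\}^n$ that is independent of the observations. The $X_i$ with $S_i=0$ form the training sample and those with $S_i=1$ the test sample. Both samples are assumed nonempty. Their empirical measures are $\mathbb P_S^0$ and $\mathbb P_S^1$, and the size of the test sample is $n^1$. Given estimators $\theta_1,\ldots,\theta_K$, set

$$R_k=\mathrm E_S\,R\big(\theta_k(\mathbb P_S^0)\big),\qquad \hat R_k=\mathrm E_S\int L\big(x,\theta_k(\mathbb P_S^0)\big)\,d\mathbb P_S^1(x), \tag{1.1}$$

where $\mathrm E_S$ averages over the split with the observations held fixed. Cross validation selects a minimizer $\hat k$ of $\hat R_k$, and the *oracle* selects a minimizer $\tilde k$ of $R_k$. Both indices are functions of the observations alone.

Theorem 2.3 of van der Vaart et al. (2006) bounds $\mathrm ER_{\hat k}$ by $(1+2\delta)\mathrm ER_{\tilde k}$ plus an explicit remainder that is logarithmic in $K$. It allows any splitting scheme and unbounded losses, and covers all rates from $n^{-1/2}$ to $n^{-1}$. Their proof starts from Bernstein's tail inequality, divides its exponent into two regimes, and truncates each variable at the boundary between them. The maxima of the two parts are then bounded separately, by integrating their tails against Orlicz functions. These steps are their Lemmas 8.1 and 8.2, and all of them remain when those lemmas are specialized to the theorem. We know of no other published proof of the full statement.

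Several related results are available. Earlier inequalities of this type are due to Györfi et al. (2002) and Dudoit and van der Laan (2005). For a single test sample, Blanchard and Massart (2006) treat bounded losses by Bernstein's inequality and a union bound, and Mitchell and van de Geer (2009) treat unbounded losses by weighted tail and moment inequalities. Lecué and Mitchell (2012) study cross validation and some modifications of it.

Closest in method is the work that derives fast rates directly from exponential moments, such as Zhang (2006), Catoni (2007) and van Erven et al. (2015, Theorem 5.4). In particular, the absorption of a variance term into a multiple of the risk inside an exponential moment appears in Koolen et al. (2016, Appendix B), Balázs et al. (2016, Lemma 3) and Grünwald et al. (2023). To reach the intermediate rates, Koolen et al. maximize a function of the form $x\mapsto\eta Bx^\kappa-x$ and afterwards tune the scale $\eta$. Grünwald et al. likewise optimize over a scale, subject to an upper limit.

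The present proof belongs to this line of work, and its tools are classical. The series bound in Section 3 is the usual first step towards Bernstein's inequality, and the use of Jensen's inequality to bound a maximum is commonly attributed to Pisier (1983); see Boucheron et al. (2013, Chapter 2) for both. The comparison of $\hat k$ with $\tilde k$ is a two-sided form of the one in van der Vaart et al. (2006, Lemma 2.1).

Our contribution is the observation that the remainder in the theorem, without its logarithmic factor, can itself serve as the scale. Its first summand makes the series bound applicable. Its second summand turns the variance term into a power $x^{2-p}$, which is at most $1+x$. This removes both the tail analysis of the original proof and the optimizations just described, and it treats all $p\in[1,2]$ and all sample sizes at once.

We abbreviate $\int f\,dQ$ to $Qf$. The indices $\hat k$ and $\tilde k$ are assumed measurable, and $L(x,\theta_k(\mathbb P_S^0))$ is assumed jointly measurable in $x$ and the observations. We set $0^0=1$, $0/0=0$, and $a/0=\infty$ for $a>0$.

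Section 2 derives the oracle inequality, Theorem 2.2, from one lemma, and records a variant with a better dependence on $K$. The lemma and the variant are proved in Section 3. None of the results cited above is used in the proofs.

## 2 Oracle inequalities

As in van der Vaart et al. (2006), numbers $M>0$ and $v\ge0$ are called a *Bernstein pair* for a measurable function $f\colon\mathcal X\to\mathbb R$ if

$$M^2\,P\Big(e^{|f|/M}-1-\frac{|f|}{M}\Big)\le\frac v2. \tag{2.1}$$

**Lemma 2.1** *Let $\mathbb P_m$ be the empirical measure of $m$ independent observations from $P$. Let $\epsilon>0$, $r>0$ and $1\le p\le2$. Suppose that each of the functions $f_1,\ldots,f_K$ satisfies $Pf_k\ge0$ and has a Bernstein pair $(M_k,v_k)$ with*

$$M_k\le mr,\qquad v_k\le m\,r^p(\epsilon Pf_k)^{2-p}.$$

*Then*

$$\mathrm E\max_k\Big(\big|(\mathbb P_m-P)f_k\big|-\epsilon Pf_k\Big)\le 2r\log(1+K).$$

The oracle inequality follows by applying this lemma to the test sample.

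**Theorem 2.2** *Suppose that, for each $\theta\in\Theta$, the function $L(\cdot,\theta)$ has Bernstein pair $(M(\theta),v(\theta))$ and $R(\theta)\ge0$. Fix $\delta>0$ and $1\le p\le2$, and for real $m>0$ define*

$$r(m)=\frac1{m^{1/p}}\sup_{\theta\in\Theta}\Big[\frac{M(\theta)}{m^{1-1/p}}+\Big(\frac{v(\theta)}{R(\theta)^{2-p}}\Big)^{1/p}\Big(\frac{1+\delta}{\delta}\Big)^{2/p-1}\Big].$$

*Then*

$$\mathrm ER\big(\theta_{\hat k}(\mathbb P_S^0)\big)\le(1+2\delta)\,\mathrm ER\big(\theta_{\tilde k}(\mathbb P_S^0)\big)+4(1+\delta)\log(1+K)\,\mathrm E\,r(n^1). \tag{2.2}$$

**Proof:** We may assume that the right side is finite. Put $\epsilon=\delta/(1+\delta)$, $f_k=L(\cdot,\theta_k(\mathbb P_S^0))$ and

$$Z=\max_k\Big(\big|(\mathbb P_S^1-P)f_k\big|-\epsilon Pf_k\Big).$$

Averaging over the split gives $|\hat R_k-R_k|\le\epsilon R_k+\mathrm E_SZ$ for every $k$. Hence

$$(1-\epsilon)R_{\hat k}-\mathrm E_SZ\le\hat R_{\hat k}\le\hat R_{\tilde k}\le(1+\epsilon)R_{\tilde k}+\mathrm E_SZ,$$

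and multiplication by $1+\delta$ yields

$$R_{\hat k}\le(1+2\delta)R_{\tilde k}+2(1+\delta)\,\mathrm E_SZ. \tag{2.3}$$

Dropping either summand from the definition of $r(m)$ shows that, for all $\theta$,

$$M(\theta)\le m\,r(m),\qquad v(\theta)\le m\,r(m)^p\big(\epsilon R(\theta)\big)^{2-p}. \tag{2.4}$$

Given $S$ and the training sample, the $f_k$ are fixed and the test sample consists of $n^1$ independent observations from $P$. Lemma 2.1 therefore applies conditionally, with $m=n^1$ and $r=r(n^1)$, and gives $\mathrm EZ\le2\log(1+K)\,\mathrm E\,r(n^1)$. (The mean of $Z$ exists, since $Z$ is bounded below by the integrable variable $-\epsilon Pf_{\tilde k}$.) Taking expectations in (2.3) gives (2.2). □

With 16 in place of 4, inequality (2.2) is Theorem 2.3 of van der Vaart et al. (2006). If the size of the test sample is random, the expectation in the remainder is understood to cover both occurrences of $n^1$. No lower bound on $n^1/n$ is needed.

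Two supplements in that paper carry over as well. For $p=2$ the function $r$ does not depend on $\delta$, so one may let $\delta\downarrow0$. Furthermore, $(M(\theta),v(\theta))$ may be a Bernstein pair for $L(\cdot,\theta)+c(\theta)$, for arbitrary constants $c(\theta)$. This is because (2.1) is used only to obtain (3.1) below, whose left side does not change when a constant is added to $f$.

**Example 2.3 (classification).** As in Section 6 of van der Vaart et al. (2006), let $L((x,y),\theta)=1_{y\ne\theta(x)}-1_{y\ne\theta^*(x)}$ be the excess loss of a binary classifier $\theta$ over the Bayes classifier $\theta^*$. Let $d(\theta)$ be the probability that the two disagree. For $M=1$ the left side of (2.1) equals $(e-2)d(\theta)$, so $(1,1.5\,d(\theta))$ is a Bernstein pair. Under Tsybakov's condition $R(\theta)\ge D\,d(\theta)^\gamma$, with $D>0$ and $\gamma\ge1$, the choice $p=2-1/\gamma$ gives

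$$r(m)\le m^{-1}+C\,m^{-\gamma/(2\gamma-1)},$$

where $C$ depends only on $\delta$, $D$ and $\gamma$. The remainder in (2.2) is then at most of the order $(n^1)^{-\gamma/(2\gamma-1)}\log(1+K)$.

Van der Vaart et al. point out that their logarithmic factor may be too large when $p=2$. A change of scale in the proof of Lemma 2.1 moves the logarithm inside the power $1/p$, for every $p$.

**Theorem 2.4** *Under the conditions of Theorem 2.2,*

$$\mathrm ER\big(\theta_{\hat k}(\mathbb P_S^0)\big)\le(1+2\delta)\,\mathrm ER\big(\theta_{\tilde k}(\mathbb P_S^0)\big)+3(1+\delta)\,\mathrm E\,r\Big(\frac{n^1}{\log(2K)}\Big).$$

In Example 2.3 this remainder is at most of the order $(\log(2K)/n^1)^{\gamma/(2\gamma-1)}$ when $\log(2K)\le n^1$. This is the rate known for a single test sample; see Blanchard and Massart (2006) and Mitchell and van de Geer (2009).

## 3 Proofs

**Proof of Lemma 2.1.** Let $f$ be one of the $f_k$, with Bernstein pair $(M,v)$. Comparing power series term by term shows that

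$$e^{su}\le1+su+s^2\big(e^{|u|}-1-|u|\big),\qquad |s|\le1,\quad u\in\mathbb R.$$

For $b\ge M$ take $u=f/M$ and $s=\pm M/b$, and integrate. By (2.1) we obtain $Pe^{\pm f/b}\le1\pm Pf/b+v/(2b^2)$. Since $1+y\le e^y$, it follows that

$$Pe^{\pm(f-Pf)/b}\le e^{v/(2b^2)},\qquad b\ge M. \tag{3.1}$$

Choose $b=mr$ and raise (3.1) to the power $m$. Independence, the assumed bound on $v$, and the inequality $x^{2-p}\le1+x$ for $x\ge0$ give, in turn,

$$\mathrm Ee^{\pm(\mathbb P_m-P)f/r}\le\exp\Big(\frac{v}{2mr^2}\Big)\le\exp\Big(\frac12\Big(\frac{\epsilon Pf}{r}\Big)^{2-p}\Big)\le\exp\Big(\frac12+\frac{\epsilon Pf}{r}\Big). \tag{3.2}$$

Let $Z$ be the maximum in the lemma. By Jensen's inequality and (3.2),

$$e^{\mathrm EZ/r}\le\mathrm Ee^{Z/r}\le\sum_{k=1}^K\sum_{\pm}\mathrm Ee^{(\pm(\mathbb P_m-P)f_k-\epsilon Pf_k)/r}\le2K\sqrt e\le4K\le(1+K)^2.$$

Take logarithms. □

This completes the proof of Theorem 2.2.

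**Proof of Theorem 2.4.** Assume that the right side is finite, and let $\epsilon$, $f_k$ and $Z$ be as in the proof of Theorem 2.2. Work conditionally on $S$ and the training sample, and set $m=n^1$, $t=\log(2K)$ and $r=r(m/t)$. By (2.4), with $m/t$ in place of $m$, each $f=f_k$ has a Bernstein pair with $M\le mr/t$ and $v\le(m/t)\,r^p(\epsilon Pf)^{2-p}$. Choosing $b=mr/t$ in (3.1), we find as in (3.2) that

$$\mathrm Ee^{\pm t(\mathbb P_S^1-P)f/r}\le\exp\Big(\frac{t^2v}{2mr^2}\Big)\le\exp\Big(\frac t2+\frac{t\,\epsilon Pf}{r}\Big).$$

Summing over $k$ and the two signs and applying Jensen's inequality gives $e^{t\,\mathrm EZ/r}\le2Ke^{t/2}=e^{3t/2}$. The conditional mean of $Z$ is therefore at most $3r/2$, and the assertion follows on taking expectations in (2.3). □

## References

G. Balázs, A. György, and C. Szepesvári. Chaining bounds for empirical risk minimization. arXiv:1609.01872, 2016.

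G. Blanchard and P. Massart. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization" by V. Koltchinskii. *Ann. Statist.*, 34(6):2664–2671, 2006.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

S. Dudoit and M.J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Stat. Methodol.*, 2(2):131–154, 2005.

P.D. Grünwald, M.F. Pérez-Ortiz, and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, 2002.

W.M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439, 2016.

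G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.*, 6:1803–1837, 2012.

C. Mitchell and S. van de Geer. General oracle inequalities for model selection. *Electron. J. Stat.*, 3:176–204, 2009.

G. Pisier. Some applications of the metric entropy condition to harmonic analysis. In *Banach Spaces, Harmonic Analysis, and Probability Theory*, Lecture Notes in Math. 995, pages 123–154. Springer, Berlin, 1983.

A.W. van der Vaart, S. Dudoit, and M.J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statist. Decisions*, 24(3):351–371, 2006.

T. van Erven, P.D. Grünwald, N.A. Mehta, M.D. Reid, and R.C. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, 16:1793–1861, 2015.

T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 52(4):1307–1321, 2006.
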